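\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gs}{\gamma_{\mathrm{sep}}}
\newcommand{\gq}{\gamma_{\mathrm{quad}}}
\newcommand{\gc}{\gamma_{\mathrm{cen}}}
\allowdisplaybreaks[4]

\begin{document}

\title{\LARGE \bf The Price of Quadratic Separable Terminal Costs in Cooperative Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much is lost in cooperative linear Model Predictive Control (MPC) by requiring the separable terminal cost to be quadratic. We consider networks with decoupled inputs and terminal costs that decrease globally by a separable quadratic stage cost. The size of a terminal cost is its largest ratio to the state cost. If every subsystem has at most $n$ states and some separable terminal cost has size $\gamma$, then a quadratic separable one has size at most $16n\gamma^{2n/(n+1)}$. This exponent is optimal. For every $n\ge2$ and every prediction horizon, we construct bounded-degree networks on which a convex separable terminal cost has size at most $\gamma$, within a factor $24$ of the centralized optimum. On the same networks, every twice continuously differentiable separable terminal cost with the decrease property yields a worst-case closed-loop cost of order at least $\gamma^{2n/(n+1)}$ times the initial state cost. An example with two states per subsystem illustrates the gap in closed form.
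\end{abstract}

\section{Introduction}

Cooperative model predictive control (MPC) solves one network-wide optimal control problem by distributed optimization, which calls for a terminal cost that splits over the subsystems. The standard design builds on structured control Lyapunov functions~\cite{Jokic} and computes a block-diagonal quadratic cost from a semidefinite program (SDP)~\cite{Conte}; see also~\cite{Darivianakis,Pierer}. Jiang, Fedorov\'a, Schwan, Oravec, and Jones~\cite{Source} recently combined this design with relaxed recentered logarithmic barrier (RRLB) functions~\cite{Feller} to obtain a real-time distributed controller. Their Lyapunov conditions~\cite[Proposition~2]{Source} allow arbitrary local functions. However, their SDP searches only over quadratic ones, and their solver analysis assumes twice continuous differentiability.

Much is known about when separable quadratic Lyapunov functions exist, including a dual characterization~\cite{Barker} and sufficient conditions of diagonal dominance type~\cite{Sootla}. For scalar subsystems there is also evidence that quadratic functions are the best choice. Hayat, Li, and Zhou~\cite{Hayat} show that the optimally diagonally scaled $p$-norm of a matrix is smallest for $p=2$, and a change-of-density result in the same spirit goes back to~\cite{Johnson}. Nonquadratic functions are known to help for switched systems~\cite{Blondel} and in the presence of constraints~\cite{Mulagaleti}. To our knowledge, no quantitative comparison of quadratic and general separable terminal costs is available for a single linear network with vector-valued subsystems.

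This paper gives such a comparison with a sharp exponent. We measure a terminal cost by its largest ratio $\gamma$ to the state cost. This ratio bounds the closed-loop cost, and constants of this type govern the usual suboptimality estimates for MPC~\cite{Grune}. One might expect the restriction to quadratic costs to lose only a factor depending on the subsystem dimension $n$, as when a convex body is replaced by an ellipsoid. Instead, the worst-case loss is a factor of order $\gamma^{(n-1)/(n+1)}$ for fixed $n$. It is unbounded as soon as the subsystems have two states.

Section~\ref{sec:pre} recalls the terminal cost design and writes it in dual form. Section~\ref{sec:main} contains the two contributions. Theorem~\ref{thm:upper} limits the improvement that any separable cost can offer over the feasible points of the SDP. Theorem~\ref{thm:lower} constructs networks that attain this limit up to a factor depending on $n$ and the horizon, and shows that the loss appears in the closed-loop cost itself. Section~\ref{sec:example} works out an example, and Section~\ref{sec:con} concludes.

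\textit{Notations:} The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. Block diagonal always refers to the partition into subsystems. The conjugate of a function $F$ is normalized as $F^\circ(p)=\sup_x\{2p^\top x-F(x)\}$, so that the conjugate of $\|\cdot\|_P^2$ is $\|\cdot\|_{P^{-1}}^2$. Gaussian vectors are centered and may be degenerate.

\section{Preliminaries}\label{sec:pre}

We first define the terminal costs to be compared, and then characterize the quadratic ones.

\subsection{MPC with Separable Terminal Costs}

Consider a network of $M$ subsystems,
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad x=\mathrm{col}(x_1,\dots,x_M),
\end{equation}
where $B$ is block diagonal and every $x_i$ has dimension at most $n$. Subsystem $j$ is a neighbor of $i$ if $A_{ij}\ne0$. The controller applies the first input of a solution of
\begin{equation}\label{eq:mpc}
V(x_0)=\min\;F(x_N)+\sum_{t=0}^{N-1}L(x_t,u_t)\quad\text{s.t. }\eqref{eq:sys},
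\end{equation}
where the subscripts denote time. The stage cost $L$ is strongly convex and satisfies
\[
0\le L(x,u)\le l(x,u):=\|x\|_Q^2+\|u\|_R^2
\]
with block-diagonal $Q,R\succ0$. In RRLB-based MPC, $L$ contains the barrier terms, and $l$ is the quadratic upper bound used for the terminal design, denoted by $\widetilde l$ in~\cite{Source}.

We call $F$ \emph{admissible} if $F(x)=\sum_iF_i(x_i)$ with real-valued $F_i\ge0$ and $F_i(0)=0$, and if
\begin{equation}\label{eq:clf}
\forall x\;\exists u:\quad F(Ax+Bu)+l(x,u)\le F(x).
\end{equation}
Neither convexity nor continuity is required, and $u$ may depend on the whole state. Condition~\eqref{eq:clf} is the sum of the local conditions in~\cite[Proposition~2]{Source}. The \emph{size} of $F$ is
\[
\gamma(F)=\sup_{x\ne0}F(x)/\|x\|_Q^2\in[1,\infty].
\]
If $F$ is admissible and continuous, then~\eqref{eq:mpc} has a solution. The standard shifting argument~\cite{Rawlings} then shows that the sum $J_F(x)$ of the stage costs along the closed loop from $x$ satisfies
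\begin{equation}\label{eq:cl}
J_F(x)\le V(x)\le F(x)\le\gamma(F)\|x\|_Q^2.
\end{equation}

Let $\gs$ and $\gq$ be the infima of $\gamma(F)$ over all admissible $F$ and over the quadratic admissible $F$, respectively. Let $\gc$ be the infimum over all $F\ge0$ satisfying~\eqref{eq:clf}, separable or not. Thus $\gc\le\gs\le\gq$.

\subsection{The Quadratic Design in Dual Form}

We use convex conjugates of Lyapunov functions, as in~\cite{Goebel}. Define
\[
c(p,q)=\|B^\top p\|_{R^{-1}}^2+\|q\|_{Q^{-1}}^2.
\]
If $u$ is chosen as in~\eqref{eq:clf}, then
\begin{align*}
&2(A^\top p+q)^\top x-F(x)\le\big(2p^\top x^+-F(x^+)\big)\\
&\qquad+\big(-2p^\top Bu-\|u\|_R^2\big)+\big(2q^\top x-\|x\|_Q^2\big).
\end{align*}
Maximizing each bracket shows that every admissible $F$ satisfies
\begin{equation}\label{eq:dual}
F^\circ(A^\top p+q)\le F^\circ(p)+c(p,q)\quad\forall p,q.
\end{equation}
Let $\mathcal P$ be the set of block-diagonal $P\succ0$ for which $\|\cdot\|_P^2$ is admissible.

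\begin{Proposition}\label{prop:quad}
a) A block-diagonal $P\succ0$ belongs to $\mathcal P$ if and only if $E=P^{-1}$ satisfies
\begin{equation}\label{eq:lmi}
\|A^\top p+q\|_E^2\le\|p\|_E^2+c(p,q)\quad\forall p,q.
\end{equation}
In that case,~\eqref{eq:clf} holds with $u=Kx$, where $K=-(R+B^\top PB)^{-1}B^\top PA$.

b) If $F$ is admissible and twice continuously differentiable, then $\frac12\nabla^2F(0)\in\mathcal P$.
\end{Proposition}

These elementary facts are proved in Appendix~\ref{app:quad}. Since $B$, $R$, and $P$ are block diagonal, $K$ has the block sparsity of $A$. Hence, under $u=Kx$, the change of $\|x_i\|_{P_i}^2$ plus the local part of $l$ is a quadratic form in the states of subsystem $i$ and its neighbors. The sum of these forms is nonpositive. Therefore, $\mathcal P$ is exactly the set of quadratic terminal weights allowed by the conditions behind the SDP of~\cite{Conte} and~\cite[Section~III-B]{Source}. As~\eqref{eq:lmi} is linear in $E$, the value $\gq$ can also be computed by an SDP.

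\section{Quadratic versus General Separable Terminal Costs}\label{sec:main}

This section bounds $\gq$ in terms of $\gs$ and then constructs networks on which the exponent of the bound is attained.

\subsection{A Limit on the Improvement}

\begin{Theorem}\label{thm:upper}
Let $F$ be admissible, and let $F(x)\le\|x\|_{\bar P}^2$ for all $x$, where $\bar P$ is block diagonal and $\bar P\preceq\gamma Q$. Then there is $P\in\mathcal P$ with $P\preceq\beta\bar P$, where
\[
\beta=\min\Big\{16n\,\gamma^{\frac{n-1}{n+1}},\;4\gamma\Big\}.
\]
For $n=1$, one may take $\beta=1$. In particular,
\begin{equation}\label{eq:upper}
\gq\le\min\Big\{16n\,\gs^{\frac{2n}{n+1}},\;4\gs^2\Big\}.
\end{equation}
\end{Theorem}

The constants depend neither on the number of subsystems nor on the dynamics. One consequence is that if the quadratic design is infeasible, then no admissible cost with a quadratic upper bound exists. The exponent comes from the following inequality.

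\begin{Lemma}\label{lem:gauss}
Let $\nu$ be a norm on $\R^d$, $d\le n$, with $\nu\ge\|\cdot\|$. Let $g,h$ be independent Gaussian vectors in $\R^d$, and let $\gamma\ge1$. Then
\begin{align*}
&\Big(1+\frac1{2\gamma}\Big)\Ex\,\nu(g+h)^2-\Ex\,\nu(g)^2\\
&\qquad\ge\max\Big\{\frac1{8n}\gamma^{-\frac{n-1}{n+1}},\;\frac1{2\gamma}\Big\}\,\Ex\|h\|^2.
\end{align*}
\end{Lemma}

Lemma~\ref{lem:gauss} is proved in Appendix~\ref{app:gauss} and Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. The argument first averages $F^\circ$ over scales to obtain a sum of squared local norms. It then reads an infeasibility certificate of~\eqref{eq:lmi} as the covariance of a Gaussian vector. Certificates of this kind appear in~\cite{Barker}, and testing a norm inequality on Gaussian vectors is the device of Marcinkiewicz and Zygmund~\cite{MZ}. For a Euclidean norm, independent noise adds its full variance to the mean square. A general norm may be flat in the direction of the noise, and Lemma~\ref{lem:gauss} limits how much of the variance can be hidden in this way.

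\subsection{Networks Attaining the Limit}\label{sec:construction}

Fix integers $n\ge2$, $N\ge1$, and $k\ge2$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
m=k^{n-1},\quad\epsilon=\frac1{36n^{3/2}k},\quad\tau=\frac{16\epsilon^2}m,\quad\eta=\frac1{4N},\\
\gamma=\frac4{\eta\tau}=1296\,n^3Nk^{n+1},\qquad r=\frac1{(\eta\tau)^2}.
\end{gathered}
\end{equation}
The network has $m$ groups of $n$ subsystems, so $M=mn$. Subsystem $i=(a,j)$ is member $j$ of group $a$. It has a state in $\R^n$, a unit vector $v_i\in\R^n$, and a projector $\Pi_i=I-v_iv_i^\top$. The vectors are given by the next lemma.

\begin{Lemma}\label{lem:frames}
The $v_i$ can be chosen such that $v_{(a,1)},\dots,v_{(a,n)}$ is an orthonormal basis for every $a$, and such that, for every $y\ne0$, at most $2n$ indices $i$ satisfy $\|\Pi_iy\|\le3\epsilon\|y\|$.
\end{Lemma}

The groups are connected by an expander. Friedman's theorem~\cite{Friedman} implies that, for fixed even $d\ge4$, fixed $\varepsilon'>0$, and all large $m$, there is a $d$-regular multigraph on $m$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+\varepsilon'$. Take $d=40$ and note that $2\sqrt{39}<40/3$. Thus, for all $m\ge m_0$, with an absolute constant $m_0$, there is a symmetric stochastic matrix $\Omega\in\R^{m\times m}$ with at most $40$ nonzero entries per row and with norm at most $1/3$ on the vectors of zero sum. Define
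\begin{subequations}\label{eq:net}
\begin{gather}
(A_0x)_{(a,j)}=\frac1{n-1}\Pi_{(a,j)}\sum_{b=1}^m\Omega_{ab}\sum_{j'=1}^nx_{(b,j')},\\
A=(1-\eta-\eta\tau)I+\eta A_0,\qquad B=I,\\
Q_i=\Pi_i+\epsilon^{-2}v_iv_i^\top.\label{eq:Q}
\end{gather}
\end{subequations}
Every subsystem has at most $40n$ neighbors other than itself.

We impose the input constraint $\|u\|_\infty\le1$ through its RRLB function $\widetilde b$, with unit weights and any relaxation parameter $\delta\in(0,1)$. This function is convex and nonnegative, is bounded by $\|u\|^2/\delta^2$, and equals $-\sum_j\ln(1-[u]_j^2)$ near the origin~\cite{Feller}. For any barrier weight $\xi\in[0,1]$, let
\begin{equation}\label{eq:stage}
\begin{aligned}
L(x,u)&=\|x\|_Q^2+(r-\xi)\|u\|^2+\xi\,\widetilde b(u),\\
R&=(r-\xi+\xi/\delta^2)I\succeq rI.
\end{aligned}
\end{equation}

\begin{Theorem}\label{thm:lower}
Let $k^{n-1}\ge m_0$, and consider Problem~\eqref{eq:mpc} with horizon $N$ for the network~\eqref{eq:par}--\eqref{eq:stage}.

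a) The convex function
\begin{equation}\label{eq:Fstar}
F^\star(x)=\frac\gamma2\sum_{i=1}^M\Big(\|\Pi_ix_i\|+\frac{|v_i^\top x_i|}\epsilon\Big)^2
\end{equation}
is admissible with $u=0$, and $\gamma(F^\star)\le\gamma$. Hence, $J_{F^\star}(x)\le\gamma\|x\|_Q^2$ for all $x$.

b) The centralized optimum satisfies $\gc\ge\gamma/24$.

c) Every twice continuously differentiable admissible $F$, and in particular every quadratic one, satisfies
\begin{equation}\label{eq:lower}
\gamma(F)\ge\sup_{x\ne0}\frac{J_F(x)}{\|x\|_Q^2}\ge\frac{M\gamma}{2^{18}n^3N^3}\ge\frac{\gamma^{\frac{2n}{n+1}}}{2^{29}n^5N^4}.
\end{equation}
\end{Theorem}

The proofs are in Appendices~\ref{app:frames} and~\ref{app:lower}. Letting $k\to\infty$ shows that the exponent $2n/(n+1)$ in~\eqref{eq:upper} cannot be lowered. For four states per subsystem, as in the benchmark of~\cite{Source}, the worst-case exponent is $8/5$. The dimension-free bound $4\gs^2$ is nearly tight as well: for $k=2$, $N=1$, and $n\to\infty$, the third expression in~\eqref{eq:lower} is of order $\gamma^2/\log^5\gamma$.

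These networks meet the hypotheses of~\cite[Theorem~2]{Source}. They are controllable, the zero feedback is stabilizing, and $\mathcal P$ is nonempty by Theorem~\ref{thm:upper}. By parts a) and b), separability increases the size by at most a factor $24$. The remaining loss, which grows linearly in $M$, is due to the quadratic form. It affects every element of $\mathcal P$, so changing the objective of the SDP does not remove it.

The mechanism is as follows. The network has a slow collective mode $y\in\R^n$, of which subsystem $i$ holds only $\Pi_iy$. The remaining coordinate $v_i^\top x_i$ drives this mode and changes its energy to first order. The sign of the change depends on $v_i^\top y$, which subsystem $i$ does not see. A quadratic cost therefore has to put a very large weight on $v_i^\top x_i$. In contrast,~\eqref{eq:Fstar} contains the product $\|\Pi_ix_i\|\,|v_i^\top x_i|$, which pays for either sign. This fails only if $y$ is nearly parallel to $v_i$, and by Lemma~\ref{lem:frames} that happens in at most $2n$ subsystems.

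\begin{Remark}
The gain is compatible with strong convexity and a Lipschitz gradient. Apply Theorem~\ref{thm:upper} to $F^\star$ with $B=0$ to obtain a block-diagonal $P$ with $A^\top PA+Q\preceq P$, and set
\[
G(x)=\min_w\;2F^\star(x-w)+2\|w\|_P^2.
\]
This Moreau envelope is separable and convex, and its gradient is Lipschitz. If $w$ is optimal at $x$, then
\[
G(Ax)\le G(x)-2\|x-w\|_Q^2-2\|w\|_Q^2\le G(x)-\|x\|_Q^2.
\]
For small $\theta>0$, the function $G+\theta\|\cdot\|_P^2$ is thus admissible, strongly convex, and of size at most $3\gamma$. Among the regularity requirements in~\cite[Assumption~1]{Source}, only twice continuous differentiability has to be given up.
\end{Remark}

\begin{Remark}
Theorem~\ref{thm:lower} concerns exact solutions of~\eqref{eq:mpc} and terminal costs that satisfy~\eqref{eq:clf}. Controllers without this certificate may perform better. The network depends on $N$, and the numerical constants have not been optimized.
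\end{Remark}

\section{Illustrative Example}\label{sec:example}

With all-to-all coupling and $n=2$, the gap in size is visible with small constants. For $M\ge3$, let $v_i=(\cos\frac{\pi i}M,\sin\frac{\pi i}M)^\top$, so that $\sum_i\Pi_i=\frac M2I$. Put $\epsilon=\tan\frac\pi{2M}$ and $\tau=2\epsilon^2/M$, and consider
\[
x_i^+=\frac{2(1-\tau)}M\,\Pi_i\sum_{j=1}^Mx_j+u_i
\]
with $Q$ from~\eqref{eq:Q} and any block-diagonal $R\succeq\tau^{-2}I$. We use the mutually dual norms
\begin{equation}\label{eq:norms}
\begin{aligned}
\nu(p)^2&=\sum\nolimits_i\max\{\|\Pi_ip_i\|,\epsilon|v_i^\top p_i|\}^2,\\
\nu_*(x)^2&=\sum\nolimits_i\big(\|\Pi_ix_i\|+|v_i^\top x_i|/\epsilon\big)^2,
\end{aligned}
\end{equation}
which satisfy $\|x\|_Q^2\le\nu_*(x)^2\le2\|x\|_Q^2$.

Every block of $A^\top p$ equals $(1-\tau)y$ with $y=\frac2M\sum_i\Pi_ip_i$, and the Cauchy--Schwarz inequality gives $\frac M2\|y\|^2\le\nu(p)^2$. At most one index satisfies $\|\Pi_iy\|<\epsilon|v_i^\top y|$. Hence,
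\[
\nu(A^\top p)^2\le(1-\tau)^2\big(\tfrac M2+\epsilon^2\big)\|y\|^2\le(1-\tau)\nu(p)^2.
\]
By duality, the piecewise quadratic cost $\nu_*^2/\tau$ is admissible with $u=0$.

Conversely, let $P\in\mathcal P$ and $E=P^{-1}$. Insert $p_i=\Pi_iy$ and $q_i=\tau\Pi_iy$ into~\eqref{eq:lmi}, and sum over the two coordinate vectors $y$. This gives $(1-\tau)^2\sum_iv_i^\top E_iv_i\le2M\tau^2$. Since $v_i^\top P_iv_i\ge1/(v_i^\top E_iv_i)$ and $v_i^\top Q_iv_i=\epsilon^{-2}$, we obtain
\[
\gs\le\frac2\tau,\qquad\gq\ge\frac{M(1-\tau)^2}8\cdot\frac2\tau.
\]

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
$M$ & upper bound on $\gs$ & lower bound on $\gq$\\\hline
$20$ & $3.23\cdot10^3$ & $8.06\cdot10^3$\\
$100$ & $4.06\cdot10^5$ & $5.06\cdot10^6$\\
$1000$ & $4.06\cdot10^8$ & $5.06\cdot10^{10}$\\\hline
\end{tabular}
\end{center}

The table evaluates the two bounds. They grow as $M^3$ and $M^4$, in agreement with the exponent $4/3$.

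\section{Conclusion}\label{sec:con}

Among separable terminal costs with a global decrease property, the restriction to quadratic costs raises the best size from $\gamma$ to order $\gamma^{2n/(n+1)}$ in the worst case, for fixed subsystem dimension $n$. For each fixed horizon, the same loss can occur in the closed-loop cost. Our bounded-degree networks use expanders, and we do not know whether the exponent is smaller on chains. The efficient synthesis of good nonquadratic costs for a given network also remains open.

\appendices

\section{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

a) Necessity is~\eqref{eq:dual}. Conversely, assume~\eqref{eq:lmi}. Given $x$, take $u=Kx$, $p=Px^+$, and $q=Qx$, so that $B^\top p=-Ru$. With $w=\|x^+\|_P^2+l(x,u)$, both the right-hand side of~\eqref{eq:lmi} and $(A^\top p+q)^\top x$ equal $w$. The left-hand side of~\eqref{eq:lmi} is at least $2(A^\top p+q)^\top x-\|x\|_P^2$. Thus $2w-\|x\|_P^2\le w$, which is~\eqref{eq:clf}.

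b) The matrix $P=\frac12\nabla^2F(0)$ is block diagonal, and $F(x)=\|x\|_P^2+o(\|x\|^2)$. Since $F\ge\|\cdot\|_Q^2$, we have $P\succeq Q$. Fix $x$, and let $u_s$ satisfy~\eqref{eq:clf} at $sx$. Then $\|u_s\|_R^2\le F(sx)=O(s^2)$, so $u_s/s$ converges along a sequence $s\downarrow0$. Dividing~\eqref{eq:clf} by $s^2$ and passing to the limit gives~\eqref{eq:clf} for $\|\cdot\|_P^2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Denote the left-hand side by $D$. By Jensen's inequality, adding an independent centered vector does not decrease the mean of a convex function. Hence,
\[
D\ge\frac1{2\gamma}\Ex\,\nu(g+h)^2\ge\frac1{2\gamma}\Ex\|h\|^2.
\]

For the other bound, assume $\Ex\|h\|^2>0$. The leading principal component of $h$ is $\zeta v$, where $\zeta$ is standard normal and $\|v\|^2\ge\Ex\|h\|^2/n$. Replacing $h$ by $\zeta v$ does not increase $D$.

Let $t\ge0$ be maximal with $\mathrm{Cov}(g)-tvv^\top\succeq0$. This matrix is singular, so a Gaussian vector $g_0$ with this covariance is supported on a subspace of dimension at most $n-1$. Take $g_0$ independent of $\zeta$, and define
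\[
\phi(\sigma)=\Ex\,\nu(g_0+\sigma\zeta v)^2,\quad\sigma_0=\sqrt t,\quad\sigma_1=\sqrt{t+1}.
\]
Then $\phi(\sigma_0)=\Ex\,\nu(g)^2$ and $\phi(\sigma_1)=\Ex\,\nu(g+\zeta v)^2$. The function $\phi$ is convex and minimal at zero, and $1-\sigma_0/\sigma_1\ge1/(2\sigma_1^2)$. Therefore,
\begin{equation}\label{eq:D}
D\ge\frac{\phi(\sigma_1)}{2\gamma}+\frac{\phi(\sigma_1)-\phi(0)}{2\sigma_1^2}.
\end{equation}

Put $s=\sigma_1\nu(v)$ and $\varrho=\sqrt{\phi(\sigma_1)}$. For every fixed $y$,
\[
\Ex\,\nu(y+\sigma_1\zeta v)^2\ge\max\{\nu(y)^2,s^2\}.
\]
The first bound is Jensen's inequality. The second follows from the symmetry of $\zeta$ and from $\nu(y+w)^2+\nu(y-w)^2\ge2\nu(w)^2$. Consequently, $\varrho\ge s$ and
\[
\phi(\sigma_1)-\phi(0)\ge\frac{s^2}2\Pr\big[\nu(g_0)\le s/\sqrt2\big].
\]

Since $\phi(0)\le\varrho^2$, Markov's inequality gives $\Pr[\nu(g_0)\le\sqrt2\varrho]\ge1/2$. The density of $g_0$ on its support decreases along rays. By a change of variables, shrinking a set by a factor $\theta\in(0,1]$ therefore retains at least a fraction $\theta^{n-1}$ of its probability. With $\theta=s/(2\varrho)$, this yields $\phi(\sigma_1)-\phi(0)\ge s^2\theta^{n-1}/4$.

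We insert this estimate and $\varrho^2=s^2/(4\theta^2)\ge\nu(v)^2/(4\theta^2)$ into~\eqref{eq:D} to obtain
\[
D\ge\frac{\nu(v)^2}8\Big(\frac1{\gamma\theta^2}+\theta^{n-1}\Big).
\]
If $\theta\le\gamma^{-1/(n+1)}$, the first term in the bracket is at least $\gamma^{-(n-1)/(n+1)}$. Otherwise, the second one is. The claim follows from $\nu(v)^2\ge\Ex\|h\|^2/n$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Condition~\eqref{eq:clf} gives $F\ge\|\cdot\|_Q^2$, so $\bar P\succeq Q$ and $\gamma\ge1$. After a block-diagonal change of coordinates, we may assume $\bar P=I$. Then $Q^{-1}\preceq\gamma I$ and $\|x_i\|^2/\gamma\le F_i(x_i)\le\|x_i\|^2$. Hence, $F^\circ=\sum_iF_i^\circ$ with convex functions satisfying
\begin{equation}\label{eq:bounds}
\|p_i\|^2\le F_i^\circ(p_i)\le\gamma\|p_i\|^2.
\end{equation}

\textit{Step 1: Reduction to norms.} For $T>0$, define
\[
W_{i,T}(p_i)=\frac1{2T}\int_0^Te^{2t}\big(F_i^\circ(e^{-t}p_i)+F_i^\circ(-e^{-t}p_i)\big)\,\mathrm dt.
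\]
These functions are convex and even, and they obey~\eqref{eq:bounds}. Their sum over $i$ obeys~\eqref{eq:dual}, because $c$ is a quadratic form. Being convex and locally uniformly bounded, they converge along a sequence $T\to\infty$. Shifting the integration variable gives
\[
\big|e^{2s}W_{i,T}(e^{-s}p_i)-W_{i,T}(p_i)\big|\le2|s|\gamma\|p_i\|^2/T,
\]
so the limits are homogeneous of degree two. They are therefore squares of norms $\nu_i\ge\|\cdot\|$. With $\nu(p)^2=\sum_i\nu_i(p_i)^2$, we have
\begin{equation}\label{eq:nu}
\nu(A^\top p+q)^2\le\nu(p)^2+c(p,q).
\end{equation}
If $n=1$, then $\nu^2=\|\cdot\|_E^2$ for a diagonal $E\succeq I$, and Proposition~\ref{prop:quad}a) proves the claim with $\beta=1$.

\textit{Step 2: A margin.} Write $z=A^\top p+q$, and apply~\eqref{eq:nu} with $q+z/(2\gamma)$ in place of $q$. Since $\|z\|_{Q^{-1}}^2\le\gamma\,\nu(z)^2$, this gives
\[
\Big(1+\frac1{2\gamma}\Big)^2\nu(z)^2\le\nu(p)^2+2c(p,q)+\frac1{2\gamma}\nu(z)^2,
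\]
and hence
\begin{equation}\label{eq:margin}
\Big(1+\frac1{2\gamma}\Big)\nu(z)^2-\nu(p)^2\le2c(p,q).
\end{equation}

\textit{Step 3: Separation.} For a symmetric block-diagonal $E$, let $\mathcal M(E)$ be the matrix of the quadratic form
\[
(p,q)\mapsto p^\top Ep+c(p,q)-z^\top Ez.
\]
Fix $0<\lambda<1/\beta$, and suppose that no such $E$ satisfies both $E\succ\lambda I$ and $\mathcal M(E)\succ0$. Then the affine set of pairs $(E-\lambda I,\mathcal M(E))$ misses the open cone of positive definite pairs. By the separation theorem, there are $S=\mathrm{diag}(S_i)\succeq0$ and $Z\succeq0$, not both zero, with
\[
\tr\big(S(E-\lambda I)\big)+\tr\big(Z\mathcal M(E)\big)\le0\quad\text{for all }E.
\]
Let $(p,q)$ be Gaussian with covariance $Z$. The part of this expression that is linear in $E$ must vanish, and the constant part must be nonpositive. Thus,
\[
\mathrm{Cov}(z_i)=\mathrm{Cov}(p_i)+S_i,\qquad\Ex\,c(p,q)\le\lambda\tr S.
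\]
In particular, $z_i$ has the law of $p_i+h_i$, where $h_i$ is an independent Gaussian vector with covariance $S_i$. Take expectations in~\eqref{eq:margin}, and apply Lemma~\ref{lem:gauss} to each subsystem. The constant in that lemma equals $2/\beta$, so
\[
\frac2\beta\tr S\le2\,\Ex\,c(p,q)\le2\lambda\tr S.
\]
It follows that $S=0$ and $\Ex\,c(p,q)=0$, so $q=0$ almost surely. Now $z_i$ and $p_i$ have the same law, and~\eqref{eq:margin} forces $p=0$ almost surely. Hence $Z=0$, a contradiction.

For every $\lambda<1/\beta$, there is therefore a block-diagonal $E\succeq\lambda I$ satisfying~\eqref{eq:lmi}. Setting $p=0$ shows $E\preceq Q^{-1}$. By compactness, some solution satisfies $E\succeq I/\beta$, and $P=E^{-1}$ has the required properties. Finally,~\eqref{eq:upper} follows by taking $\bar P=\gamma(F)Q$ and the infimum over $F$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:frames}}\label{app:frames}

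Let $s_1,\dots,s_m$ enumerate the grid $\{1+\frac1k,1+\frac2k,\dots,2\}^{n-1}$, and let $w_a$ be the unit vector in the direction of $(1,s_a)$. Since $\|(1,s_a)\|\le2\sqrt n$, every entry of $w_a$ is at least $1/(2\sqrt n)$. For $a\ne b$, Lagrange's identity bounds the angle $\varphi_{ab}$ between $w_a$ and $w_b$ by
\[
\sin\varphi_{ab}\ge\frac{\|s_a-s_b\|}{\|(1,s_a)\|\,\|(1,s_b)\|}\ge\frac1{4nk}.
\]
Let $v_{(a,j)}$ be column $j$ of the orthogonal matrix $I-2w_aw_a^\top$. Then
\begin{align*}
\|v_{(a,j)}-v_{(b,j)}\|&=2\big\|[w_a]_jw_a-[w_b]_jw_b\big\|\\
&\ge2[w_a]_j\sin\varphi_{ab}\ge9\epsilon.
\end{align*}
If $\|y\|=1$ and $\|\Pi_iy\|\le3\epsilon$, then $v_i$ is within distance $3\sqrt2\epsilon$ of $y$ or of $-y$. As $6\sqrt2<9$, each choice of $j$ and of the sign admits at most one $a$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Orthonormality gives $\sum_j\Pi_{(a,j)}=(n-1)I$. For any $p$, we have $(A_0^\top p)_{(a,j)}=z_a$, where
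\begin{equation}\label{eq:adj}
z_a=\sum_b\Omega_{ab}y_b,\qquad y_b=\frac1{n-1}\sum_j\Pi_{(b,j)}p_{(b,j)}.
\end{equation}
Apply the Cauchy--Schwarz inequality to $(n-1)\|y_b\|^2=\sum_j(\Pi_{(b,j)}y_b)^\top\Pi_{(b,j)}p_{(b,j)}$, and sum over $b$. This yields
\begin{equation}\label{eq:cs}
(n-1)\sum_b\|y_b\|^2\le\sum_i\|\Pi_ip_i\|^2.
\end{equation}
In particular, $\|A_0^\top p\|^2\le n\sum_b\|y_b\|^2\le2\|p\|^2$.

\textit{Part a).} Define $\nu$ and $\nu_*$ by~\eqref{eq:norms}, with the vectors and parameters of Section~\ref{sec:construction}. Let $\bar y$ be the mean of the $y_b$, and put $\tilde z_a=z_a-\bar y$. The properties of $\Omega$ give
\begin{equation}\label{eq:gap}
\sum_a\tilde z_a=0,\qquad9\sum_a\|\tilde z_a\|^2\le\sum_b\|y_b-\bar y\|^2.
\end{equation}
For $i=(a,j)$, consider the excess
\[
d_i=\max\{\|\Pi_iz_a\|,\epsilon|v_i^\top z_a|\}^2-\|\Pi_iz_a\|^2.
\]
It is at most $\epsilon^2\|z_a\|^2$, and it vanishes unless $\|\Pi_iz_a\|<\epsilon\|z_a\|$. We distinguish two cases.
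\begin{itemize}
\item If $\|\tilde z_a\|\ge\epsilon\|\bar y\|$, then $\epsilon\|z_a\|\le2\|\tilde z_a\|$, so $d_i\le4\|\tilde z_a\|^2$.
\item Otherwise, $\bar y\ne0$ and $\|z_a\|\le2\|\bar y\|$, so $d_i\le4\epsilon^2\|\bar y\|^2$. Here, $d_i>0$ implies $\|\Pi_i\bar y\|\le3\epsilon\|\bar y\|$, which holds for at most $2n$ indices by Lemma~\ref{lem:frames}.
\end{itemize}
Using $n\le2(n-1)$,~\eqref{eq:gap}, and~\eqref{eq:cs}, we obtain
\begin{align*}
\nu(A_0^\top p)^2&\le(n-1)\sum_a\|z_a\|^2+4n\sum_a\|\tilde z_a\|^2+8n\epsilon^2\|\bar y\|^2\\
&\le(n-1)\Big((m+16\epsilon^2)\|\bar y\|^2+9\sum_a\|\tilde z_a\|^2\Big)\\
&\le(1+\tau)(n-1)\sum_b\|y_b\|^2\le(1+\tau)\,\nu(p)^2.
\end{align*}
The $\nu$-operator norm of $A^\top$ is therefore at most
\[
1-\eta-\eta\tau+\eta(1+\tau/2)=1-2/\gamma.
\]
By duality, $\nu_*(Ax)\le(1-2/\gamma)\nu_*(x)$. Since $F^\star=\frac\gamma2\nu_*^2$,
\[
F^\star(Ax)\le F^\star(x)-\nu_*(x)^2\le F^\star(x)-\|x\|_Q^2,
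\]
and $F^\star(x)\le\gamma\|x\|_Q^2$. The closed-loop bound follows from~\eqref{eq:cl}.

\textit{Part b).} Fix a unit vector $y$, and let $p_i=y/\sqrt M$ for all $i$. Then $\|p\|=1$, and~\eqref{eq:adj} gives $A^\top p=(1-\alpha)p$ with $\alpha=\eta\tau=4/\gamma$. Thus, $\omega=p^\top x$ obeys $\omega^+=(1-\alpha)\omega+p^\top u$. Because $Q\succeq I$ and $R\succeq\alpha^{-2}I$,
\begin{align*}
\omega^2-(\omega^+)^2&\le2\omega(\omega-\omega^+)=2\alpha\omega^2-2\omega\,p^\top u\\
&\le3\alpha\omega^2+\|u\|^2/\alpha\le3\alpha\,l(x,u).
\end{align*}
Let $F\ge0$ satisfy~\eqref{eq:clf}. Along the trajectory from $x$ generated by~\eqref{eq:clf}, the sum of $l$ is at most $F(x)$, so the state tends to zero. Summing the last inequality gives $F(x)\ge\gamma\omega^2/12$. For $x_i=\Pi_iy$, we have $\|x\|_Q^2=m(n-1)$ and $\omega^2=m(n-1)^2/n\ge\frac12\|x\|_Q^2$. Hence, $\gamma(F)\ge\gamma/24$.

\textit{Part c).} By Proposition~\ref{prop:quad}, $P=\frac12\nabla^2F(0)$ lies in $\mathcal P$, and $E=P^{-1}$ satisfies~\eqref{eq:lmi}. For $y\in\R^n$, take $p_i=\Pi_iy$ and $q_i=\eta\tau\Pi_iy$. Then all $z_a$ in~\eqref{eq:adj} equal $y$, so
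\[
(A^\top p+q)_i=(\Pi_i+\eta v_iv_i^\top)y.
\]
Sum~\eqref{eq:lmi} over the $n$ coordinate vectors $y$. The terms $\tr(E_i\Pi_i)$ cancel, leaving
\[
\eta^2\sum_iv_i^\top E_iv_i\le M(n-1)\big(1/r+\eta^2\tau^2\big).
\]
We can therefore fix an index $i$ with
\begin{equation}\label{eq:small}
\kappa:=v_i^\top E_iv_i\le2(n-1)\tau^2.
\end{equation}
Let $\hat x$ have block $i$ equal to $v_i$ and all other blocks zero, so that $\|\hat x\|_Q^2=\epsilon^{-2}$.

First consider the quadratic version of~\eqref{eq:mpc}, with stage cost $\|x\|_Q^2+r\|u\|^2$, terminal cost $\|x\|_P^2$, and initial state $\hat x$. Let $(x_t,u_t)$ be its solution, and let $\Phi$ be its optimal value minus $\|\hat x\|_Q^2$. Since $A_0^\top\hat x=0$, the scalar $\omega_t=\hat x^\top x_t$ obeys
\[
\omega_{t+1}=\mu\omega_t+\hat x^\top u_t,\quad\omega_0=1,\quad\mu=1-\eta-\eta\tau.
\]
We have $\mu^N\ge1-2N\eta=1/2$ and $\omega_N^2\le\kappa\|x_N\|_P^2$. By the Cauchy--Schwarz inequality,
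\[
\frac12\le|\omega_N|+\sum_{t=0}^{N-1}\|u_t\|\le\sqrt{\kappa+N/r}\,\sqrt\Phi.
\]
Together with~\eqref{eq:small} and $N/r\le\tau^2$, this gives $\Phi\ge1/(8n\tau^2)$.

Next, we show that the first input alone is expensive. By dynamic programming, $\Phi=\min_u\{r\|u\|^2+\|A\hat x+u\|_{P'}^2\}$ for some $P'\succeq0$. The optimality condition $ru_0+P'(A\hat x+u_0)=0$ yields $\Phi=-r\,u_0^\top A\hat x$. As $\hat x$ is orthogonal to $A_0\hat x$, we have $\|A\hat x\|^2\le\mu^2+2\eta^2\le1$. Thus $r\|u_0\|\ge\Phi$, and by~\eqref{eq:par},
\begin{equation}\label{eq:first}
\frac{r\|u_0\|^2}{\|\hat x\|_Q^2}\ge\frac{\epsilon^2\Phi^2}r\ge\frac{\epsilon^2\eta^2}{64n^2\tau^2}=\frac{m\gamma}{2^{18}n^2N^3}.
\end{equation}

Finally, return to~\eqref{eq:mpc} with the costs $L$ and $F$ and the initial state $s\hat x$, where $s\downarrow0$. Divide the inputs by $s$ and the objective by $s^2$. The scaled optimal inputs are bounded, because $V(s\hat x)\le F(s\hat x)=O(s^2)$ and $L(x,u)\ge(r-1)\|u\|^2$. Since $\widetilde b(u)=\|u\|^2+o(\|u\|^2)$, the scaled objectives converge locally uniformly to that of the quadratic problem, whose minimizer is unique. The applied input is therefore $su_0+o(s)$. Keeping only its cost in $J_F$ gives
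\[
\liminf_{s\downarrow0}\frac{J_F(s\hat x)}{\|s\hat x\|_Q^2}\ge\frac{r\|u_0\|^2}{\|\hat x\|_Q^2}.
\]
With~\eqref{eq:first} and $m=M/n$, this proves the middle inequality of~\eqref{eq:lower}. The first inequality is~\eqref{eq:cl}, and the last follows from
\[
m=\Big(\frac\gamma{1296\,n^3N}\Big)^{\frac{n-1}{n+1}}\ge\frac{\gamma^{\frac{n-1}{n+1}}}{2^{11}n^3N}.
\]
\hfill$\square$

\end{document}
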